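# Optimal Switching Surfaces for Tiered Remote Patient Monitoring in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-tier remote patient monitoring (RPM) service in which health is a vector of $d$ measurements. Health follows a random walk on the unbounded lattice, with bounded, state-independent steps, until it enters a downward-closed critical set. Intensive monitoring improves every measurement, and switching tiers is free. We prove that the optimal policy has a switching surface once the critical cost is large enough: if a patient should be monitored intensively, so should every patient who is worse in all measurements. The required cost does not depend on the critical set. The surface lies within bounded distance of a level set of one risk score, computed under intensive monitoring. Outside a sparse set of states, we find its asymptotically exact level. For two broad classes of critical sets we also prove monotonicity in each measurement separately, for all large costs in one class and for asymptotically almost all in the other. Counterexamples show that neither "large" nor "almost" can be dropped.

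## I. Introduction

An RPM service must decide how closely to follow each patient. Closer monitoring permits earlier intervention, but it burdens both the patient and the clinic. Chandak, Thapa, Bambos and Scheinker [1] modeled this choice as the control of a one-dimensional random walk that is absorbed at a critical state. They proved that a threshold policy is optimal under a restriction on the discount factor, and conjectured that the restriction is unnecessary. It still appears in recent work [3].

Clinical decisions, however, rest on several measurements at once. The same authors therefore introduced a multidimensional model [2], and observed numerically that a *switching surface* separates the two tiers. They proved this when the critical set is defined by the sum of the measurements and the discount factor is small, a case that reduces to one dimension. They also noted that the surface resembles a level set of a discounted hitting time. To our knowledge, neither observation has been proved for a critical set that does not reduce to one dimension.

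Switching curves are usually obtained by showing that value iteration preserves convexity or supermodularity [4], [5]. Such arguments typically apply at all cost levels. Here the conclusion is false at some cost levels, because a patient who is close to critical in two ways can be less worth treating than a healthier one.

In this paper we establish the switching surface when the critical cost is large, the regime that [1] regards as the practical one. We assume an unbounded health lattice, state-independent bounded steps, and an intensive tier that helps every measurement. The result holds for every dimension, discount factor and downward-closed critical set. We also determine where the surface lies.

The proofs rest on a closed equation for the advantage of one tier over the other. It is a lattice counterpart of the reduction of a two-operator Bellman equation to a two-phase problem, used by Caffarelli, De Silva and Savin [6] to study regularity. We combine it with three classical tools: $\ell^1$ comparison for monotone schemes [7], comparison of a solution with its translates [8], and the Choquet–Deny theorem [9], [10]. The exact level comes from Spitzer's factorization [11]. Fluctuation theory has long been used in a similar way to locate optimal stopping thresholds [12].

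Section II describes the model, and Section III states the results. Section IV gives examples and counterexamples, and Section V discusses extensions. The proofs are in the Appendix.

## II. The Multidimensional RPM Service Model

The **health state** is $x\in\mathbb Z^d$, and larger coordinates mean better health. We write $e_j$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, $|x|$ for the $\ell^1$ norm, and $x\le y$ for the coordinatewise order.

The **critical set** $K$ is any nonempty proper subset of $\mathbb Z^d$ that is downward closed: if $y\in K$ and $x\le y$, then $x\in K$. The $\ell^1$ distance from $x$ to $K$ is denoted $\operatorname{dist}(x)$, and it is nondecreasing in $x$. A basic example is
$$K_0=\{x:\min_j x_j\le0\},$$
where the patient is critical as soon as one measurement reaches zero.

At each state $x\notin K$ the service chooses ordinary or intensive monitoring, $a\in\{o,i\}$, and pays $C_a$. The state then moves to $x+\xi_a$, where $\xi_a$ is drawn afresh from a law $p_a$. At the first time $T$ in $K$, the cost $C_c$ is paid and the service ends. Costs are discounted by $\gamma\in(0,1)$, and $C_i>C_o$.

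**Assumption 1.**

a) There is an integer $r$ with $|\xi_o|,|\xi_i|\le r$, and $b:=\gamma\min_j\min\{p_i(e_j),p_i(-e_j)\}>0$.

b) The steps can be coupled so that $\xi_o\le\xi_i$ and $\delta:=\min_j\mathbb P(\xi_o\le0,\ \xi_i\ge e_j)>0$.

In the nearest-neighbor model of [1], [2], the steps $e_j$ and $-e_j$ have probabilities $\lambda_{a,j}$ and $\mu_{a,j}$. Assumption 1 then holds whenever $\lambda_{i,j}>\lambda_{o,j}$ and $0<\mu_{i,j}\le\mu_{o,j}$ for all $j$. As in the theorems of those papers, health has no upper limit. For $K\supseteq K_0$, the nearest-neighbor case is the model of [2] with $H=\infty$.

### A. Optimal Monitoring Control

Define $B=1/(1-\gamma)$ and the **cost ratio**
$$\rho=\frac{C_c-BC_i}{C_i-C_o}.$$
Subtract $BC_o$ from the optimal cost and divide by $C_i-C_o$. The result $V$ is the unique bounded solution [13] of
$$V=\min\{\gamma P_oV,\ 1+\gamma P_iV\}\ \text{ off }K,\qquad V=\rho+B\ \text{ on }K,\tag{1}$$
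where $P_af(x)=\mathbb E f(x+\xi_a)$.

Put $\Delta=\gamma(P_o-P_i)$. The **advantage** of intensive monitoring at $x\notin K$ is
$$g(x)=\Delta V(x)-1.$$
Intensive monitoring is the only optimal action where $g>0$, and ordinary monitoring is the only one where $g<0$. Both are optimal where $g=0$. The function $g$ is bounded, and $g(x)$ is continuous in $\rho$.

### B. Switching Surfaces and the Risk Score

**Definition 1.** The service has a **switching surface** if
$$g(y)\ge0\ \Longrightarrow\ g(x)>0\tag{2}$$
for all $x,y\notin K$ with $x_j<y_j$ for every $j$. It is **coordinatewise monotone** if (2) holds for all distinct $x,y\notin K$ with $x\le y$.

Under a switching surface, every optimal policy changes tier at most once along any path on which all measurements improve at each step. That change is from intensive to ordinary.

The **risk score** is
$$u(x)=\mathbb E_x[\gamma^T]\quad\text{under permanent intensive monitoring.}$$
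It solves the linear system $u=\gamma P_iu$ off $K$, $u=1$ on $K$, and it does not depend on the costs.

## III. Asymptotic Analysis

Assumption 1 is in force throughout. Unless stated otherwise, constants depend only on $(\gamma,p_o,p_i)$, and in particular not on $K$. We write $f^\pm=\max\{\pm f,0\}$. The first lemma holds at every cost ratio and uses only the boundedness of the steps.

**Lemma 1.**

a) *At every state with $\operatorname{dist}(x)>r$, the function $f=g$ satisfies*
$$f=\gamma P_if^+-\gamma P_of^--(1-\gamma).\tag{3}$$

b) *If $f$ satisfies (3) at $x$ and $f(x)\ge0$, there is a state $x'$ with $p_i(x'-x)>0$ and $f(x')\ge f(x)+1-\gamma$.*

c) *Let $f,\tilde f$ be defined at all states within distance $r$ of $\Omega\subseteq\mathbb Z^d$, and satisfy (3) on $\Omega$. Suppose that $f-\tilde f$ is bounded above and that $f\le\tilde f$ outside $\Omega$. Then $f\le\tilde f$ on $\Omega$. If also $f(x)=\tilde f(x)\ge0$ at some $x\in\Omega$, then $f(x')=\tilde f(x')$ at the state $x'$ of part b).*

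This already settles the conjecture of [1].

**Corollary 1.** *Let $d=1$ and $K=\{x\le0\}$, with steps $\pm1$. For every $\gamma$ and $\rho$, a threshold policy is optimal, with a finite threshold that may be zero.*

Thus condition b) of [1, Theorem 2] can be deleted. So can the small-discount-factor assumption of [2, Theorem 1], which reduces to this case. Our main theorem treats arbitrary critical sets.

**Theorem 1.** *There is a constant $\rho_0$ such that the following hold for every critical set $K$.*

a) *For $\rho\ge\rho_0$, the service has a switching surface.*

b) *For $\rho\ge\rho_0$, the advantage $g(x)$ is nondecreasing in $\rho$. Hence the intensive regions are nested.*

c) *Suppose that, for some integer $m\ge1$, $x\in K$ implies $x+e_l-me_j\in K$ for all $j,l$. Then the service is coordinatewise monotone for $\rho\ge\rho_0(m)$, a constant that also depends on $m$.*

The condition in c) says that every measurement matters everywhere on the boundary of $K$. It holds for $K=\{F\le c\}$ whenever all increments $F(x+e_j)-F(x)$ lie in $[1,m]$. The function $F$ need not be linear or convex.

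We next locate the surface. For $x\notin K$, define the local decay rates of the risk score and their variation by
$$\theta_j(x)=\log\frac{u(x)}{u(x+e_j)},\qquad \sigma(x)=\max_j|\theta_j(x+e_j)-\theta_j(x)|.$$
Let $\chi_a(\theta)=\mathbb Ee^{-\theta\cdot\xi_a}$, and let $S^a_n$ be a sum of $n$ independent steps of tier $a$. For $\theta\ge0$, put
$$\Lambda(\theta)=\gamma\big(\chi_o(\theta)-\chi_i(\theta)\big)\exp\Bigg(\sum_{n\ge1}\frac{\gamma^n}{n}\Big[\mathbb Ee^{-(\theta\cdot S_n^o)^+}-\mathbb Ee^{-(\theta\cdot S_n^i)^+}\Big]\Bigg).$$
This function is continuous, and by Assumption 1b) it is positive for $\theta\ne0$.

**Theorem 2.**

a) *There are constants $a_1,a_2>0$ such that, for all $K$, $\rho\ge1$ and $x\notin K$,*
$$\rho u(x)<a_1\Longrightarrow g(x)<0,\qquad \rho u(x)>a_2\Longrightarrow g(x)>0.$$

b) *For each $\varepsilon>0$ there are $\rho_1,\sigma_1>0$ such that, for all $K$, $\rho\ge\rho_1$ and $x\notin K$ with $\sigma(x)\le\sigma_1$,*
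$$\rho\,u(x)\Lambda(\theta(x))\le1-\varepsilon\Longrightarrow g(x)<0,$$
$$\rho\,u(x)\Lambda(\theta(x))\ge1+\varepsilon\Longrightarrow g(x)>0.$$

c) *Let $\ell\ge2$. In any cube of $\ell^d$ states, all with $\operatorname{dist}(x)>\ell r$, the fraction of states with $\sigma(x)>\sigma_1$ is at most $9d/(b^2\sigma_1\ell)$.*

The score $u$ falls by at least a fixed factor with each step in direction $\mathbf 1$ (Lemma 2 in the Appendix). Part a) therefore determines the policy outside a strip of bounded width. Part b) gives the asymptotically exact rule inside the strip: monitor intensively when $\rho u\Lambda>1$. Part c) shows that the states excluded from b), which do not depend on $\rho$, are sparse far from $K$.

For $d\ge2$, the set $K_0$ has flat faces and does not satisfy the condition of Theorem 1c). The next result covers it, together with every larger critical set.

**Theorem 3.** *Fix $K\supseteq K_0$. Let $\mathcal B$ be the set of $s$ for which the service with $\rho=e^s$ is not coordinatewise monotone. Then the Lebesgue measure of $\mathcal B\cap[s,s+1]$ tends to zero as $s\to\infty$.*

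## IV. Examples and Limits

We first evaluate the rule of Theorem 2b) in the model of [1]. Let $\phi_a<1<\psi_a$ be the roots of $\gamma(\lambda_az+\mu_a/z)=1$. Then $u(x)=\phi_i^x$ and $\sigma=0$.

By Spitzer's identity [11], the exponential factor in $\Lambda$ equals $\mathbb E\phi_i^{M_o}/\mathbb E\phi_i^{M_i}$. Here $M_a$ is the maximum of the tier-$a$ walk started at zero and killed with probability $1-\gamma$ before each step. Since $\mathbb P(M_a\ge k)=\psi_a^{-k}$, we obtain
$$\Lambda=\frac{(1-\gamma)(\phi_o-\phi_i)(\psi_i-\phi_i)}{\phi_i(1-\phi_o)(\psi_i-1)}.$$
For $\lambda_o=0.2$, $\lambda_i=0.3$ and $\gamma=0.9$, this gives $\Lambda\approx0.0412$. Take $C_o=0$ and $C_i=1$. The rule selects no intensive state when $C_c=20$, and the states $x\le3$ when $C_c=60$. Although the theorem is asymptotic, these are the two policies computed in [1, Fig. 2].

Next take $K=K_0$ with nearest-neighbor steps, and let $\kappa_j>0$ solve $\gamma\chi_i(\kappa_je_j)=1$. Then
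$$\max_je^{-\kappa_jx_j}\le u(x)\le\sum_je^{-\kappa_jx_j}\qquad(x\notin K_0).$$
The surface therefore stays within bounded distance of $\{\min_j\kappa_jx_j=\log\rho\}$. The rates $\kappa_j$ belong to the intensive tier. Level sets of the risk under ordinary monitoring have the wrong asymptotic shape unless the two vectors of rates are proportional.

Finally, the restrictions on $\rho$ in Theorems 1a) and 3 are needed.

**Theorem 4.** *Let $d=2$ and $K=K_0$. There are nearest-neighbor models satisfying Assumption 1 with each of the following properties.*

a) *The model is symmetric in the two measurements and, for suitable costs, $g(1,1)<0<g(2,2)$.*

b) *For fixed $(\gamma,p_o,p_i)$ and arbitrarily large $\rho$, there are $n\ge1$ and $1\le y<y'$ with $g(n,y)<0<g(n,y')$.*

In b), intensive monitoring has little effect on the second measurement. A low value of that measurement then reduces the benefit of protecting the first.

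## V. Conclusions and Extensions

Under Assumption 1 and for a large critical cost, tiered monitoring has a switching surface for every critical set in every dimension. A single linear computation locates this surface to within bounded distance, for all such costs at once.

The constant $\rho_0$ in our proof is explicit but very large, and the constants in Theorem 2b) come from a compactness argument. Realistic values for them remain to be found. We also do not treat reflecting boundaries, which occur in some examples of [2], or state-dependent steps. In both cases the two transition operators need not commute, and (3) acquires extra terms.

## Appendix: Proofs

We call $w$ *harmonic* at $x$ if $w(x)=\gamma P_iw(x)$.

### A. Proof for Lemma 1 and Corollary 1

a) Off $K$, equation (1) gives
$$V=\gamma P_oV-g^+=1+\gamma P_iV-g^-.$$
If $\operatorname{dist}(x)>r$, these identities hold at every state reachable from $x$ in one step. Hence, at $x$,
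$$g=\gamma P_o(1+\gamma P_iV-g^-)-\gamma P_i(\gamma P_oV-g^+)-1.$$
The convolutions $P_o$ and $P_i$ commute, so $V$ cancels and (3) remains.

b) By (3), $\gamma P_if^+(x)\ge f(x)+1-\gamma>0$. Take $x'$ to maximize $f$ over $x+\operatorname{supp}p_i$.

c) Put $\alpha=(f^+-\tilde f^+)^+$ and $\beta=(\tilde f^--f^-)^+$. Then $\alpha+\beta=(f-\tilde f)^+$, which is bounded and vanishes outside $\Omega$. Subtracting the two equations gives
$$\alpha+\beta\le\gamma P_i\alpha+\gamma P_o\beta\quad\text{on }\Omega.$$
Choose $t>0$ with $\gamma e^{tr}<1$. Multiplying by $e^{-t|x|}$ and summing over $\Omega$ yields
$$\sum_{x\in\Omega} e^{-t|x|}(\alpha+\beta)(x)\le\gamma e^{tr}\sum_{x\in\Omega} e^{-t|x|}(\alpha+\beta)(x).$$
The sum is finite, so it is zero, and $f\le\tilde f$.

If $f(x)=\tilde f(x)$, then $P_i(\tilde f^+-f^+)(x)+P_o(f^--\tilde f^-)(x)=0$. All terms are nonnegative, so $f^+=\tilde f^+$ on $x+\operatorname{supp}p_i$. Since $f(x')>0$, we get $f(x')=\tilde f(x')$. ∎

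For Corollary 1, suppose that $g(x)\ge0$ with $x\ge2$, and apply b) repeatedly. Each move has length one and raises $g$ by at least $1-\gamma$. Since $g$ is bounded, the path reaches state $1$ within a bounded number of moves. It visits all of $1,\dots,x-1$, so $g>0$ at these states. The bound on the number of moves also bounds $x$. ∎

### B. Estimates for the Risk Score

The score $u$ is nonincreasing because $K$ is downward closed. Also $u(x)\ge b\,u(x\pm e_j)$ at every $x$. Therefore
$$u(x+y)\le b^{-|y|}u(x),\qquad u(x)\ge b^{\operatorname{dist}(x)}.\tag{4}$$
For $v\ge0$, the function $w_v=u-u(\cdot+v)$ is nonnegative everywhere and harmonic off $K$. Upward steps cannot enter $K$, so the same reasoning gives
$$w_v(x+y)\le b^{-|y|}w_v(x)\qquad(x\notin K,\ y\ge0).\tag{5}$$
Put $Q=\Delta u$, $\eta_0=(1-\gamma)b^{rd}/r$ and $c_0=\gamma\delta\eta_0b^d/d$.

**Lemma 2.** *The following hold at every $x\notin K$.*

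a) *$u(x+\mathbf 1)\le(1-\eta_0)u(x)$.*

b) *Under the condition of Theorem 1c), $u(x+e_j)\le(1-\eta_m)u(x)$ for all $j$, where $\eta_m=(1-\gamma)b^{mrd}/(mrd)$.*

c) *$c_0u(x)\le Q(x)\le b^{-r}u(x)$.*

d) *For $\rho\ge0$, $|g(x)-\rho Q(x)|\le B$.*

*Proof.* Let $X_t$ be the intensive walk from $x$. If $T<\infty$, then $X_T+r\mathbf 1\ge X_{T-1}\notin K$. So the walk shifted by $r\mathbf 1$ survives at least one period longer, and $u(x+r\mathbf 1)\le\gamma u(x)$.

Under the condition of Theorem 1c), the same coupling gives $u(y+me_j)\le u(y+e_l)$ for all $y,j,l$. Using this $rd$ times gives $u(x+mrd\,e_j)\le u(x+r\mathbf 1)\le\gamma u(x)$.

Whenever $v\ge0$ and $u(x+Mv)\le\gamma u(x)$, inequality (5) yields
$$(1-\gamma)u(x)\le\sum_{t=0}^{M-1}w_v(x+tv)\le Mb^{-M|v|}w_v(x).$$
This proves a) and b).

Telescoping from $x$ to $x+\mathbf 1$ and using (5) again gives
$$\max_jw_{e_j}(x)\ge\eta_0b^du(x)/d.\tag{6}$$
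By Assumption 1b), $Q(x)=\gamma\mathbb E[u(x+\xi_o)-u(x+\xi_i)]\ge\gamma\delta w_{e_j}(x)$ for each $j$. This gives the lower bound in c). The upper bound follows from (4).

For d), let $u^\pi(x)=\mathbb E^\pi_x\gamma^T$ for a policy $\pi$. The coupling of Assumption 1b) keeps the controlled walk below the intensive walk, so $u^\pi\ge u$. Permanent intensive monitoring costs $B(1-u)+(\rho+B)u$. Hence
$$\rho u\le V\le\rho u+B\quad\text{on }\mathbb Z^d.\tag{7}$$
Thus $|g-\rho Q|=|\Delta(V-\rho u)-1|\le\gamma B+1=B$. ∎

The next lemma is a finite version of the known exchangeability approach to the Choquet–Deny theorem.

**Lemma 3.** *Let $w$ be nonnegative and harmonic off $K$. If $\operatorname{dist}(y)>nr$, $w(y)>0$ and $1\le k\le n$, then*
$$\frac{w(y+e_j)}{w(y)}\le\left(\frac{w(y+ke_j)}{w(y)}\right)^{1/k}+\frac{k}{nb}.$$

*Proof.* Give the step sequence $(\zeta_1,\dots,\zeta_n)$ the weight
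$$\gamma^n\,p_i(\zeta_1)\cdots p_i(\zeta_n)\,\frac{w(y+\zeta_1+\dots+\zeta_n)}{w(y)}.$$
By harmonicity this is a probability law, and it is exchangeable. Let $N$ count the steps equal to $e_j$, and put $b_j=\gamma p_i(e_j)\ge b$. Computing in two ways the probability that the first $k$ steps equal $e_j$ gives
$$b_j^k\frac{w(y+ke_j)}{w(y)}=\mathbb E\,\frac{N(N-1)\cdots(N-k+1)}{n(n-1)\cdots(n-k+1)}.$$
The right side is at least $\mathbb E[((N-k)^+/n)^k]$, which by Jensen's inequality is at least $((\mathbb EN-k)^+/n)^k$. The displayed identity with $k=1$ gives $\mathbb EN/n=b_jw(y+e_j)/w(y)$. Take $k$th roots and divide by $b_j$. ∎

Near $K$, the function $Q$ need not be monotone. Far from $K$, it inherits strict decrease from $u$.

**Lemma 4.** *Let $v\ge0$ and $0<\eta<1$ satisfy $u(\cdot+v)\le(1-\eta)u$ off $K$. Put $k=\lceil8r/(\eta c_0b^{r+1})\rceil$. If $\operatorname{dist}(x)>(k^2+1)r$, then*
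$$Q(x)-Q(x+v)\ge\tfrac12\eta c_0u(x).$$

*Proof.* Off $K$, the function $w=(1-\eta)u-u(\cdot+v)$ is harmonic and satisfies $0\le w\le u$. Let $\operatorname{dist}(y)>k^2r$, and note that $w(y+ke_j)\le u(y)$. Lemma 3 with $n=k^2$ and the arithmetic–geometric mean inequality give
$$w(y+e_j)\le w(y)^{1-1/k}u(y)^{1/k}+\frac{w(y)}{kb}\le w(y)+\frac{2u(y)}{kb}.$$
This also holds if $w(y)=0$, since harmonicity then forces $w(y+e_j)=0$.

Join $x+\xi_o$ to $x+\xi_i$ by at most $2r$ upward unit steps. Every state $y$ on this path has $\operatorname{dist}(y)>k^2r$ and $u(y)\le b^{-r}u(x)$. Summing along the path and taking expectations gives
$$(1-\eta)Q(x)-Q(x+v)=\Delta w(x)\ge-\frac{4r\,u(x)}{kb^{r+1}}\ge-\tfrac12\eta c_0u(x).$$
Now add $\eta Q(x)\ge\eta c_0u(x)$. ∎

### C. Proof for Theorem 1

Let $v,\eta,k$ be as in Lemma 4. Put $L=(k^2+2)r$ and $\Omega=\{x:\operatorname{dist}(x)>L\}$, and suppose that
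$$\rho\ge\frac{5B}{\eta c_0b^L}.\tag{8}$$
We show that $g(x+v)\ge0$ implies $g(x)>0$ for every $x\notin K$.

By (4) and Lemmas 2 and 4,
$$g(x)\ge\rho c_0b^L-B>0\qquad\text{if }0<\operatorname{dist}(x)\le L,\tag{9}$$
$$g(x)-g(x+v)\ge\tfrac12\rho\eta c_0b^L-2B>0\qquad\text{if }L-r<\operatorname{dist}(x)\le L.\tag{10}$$
Both $g$ and $g(\cdot+v)$ are bounded and satisfy (3) on $\Omega$. Inequality (10) covers all states outside $\Omega$ within distance $r$ of it. So Lemma 1c) gives $g(\cdot+v)\le g$ on $\Omega$.

Suppose that $g(x)\le0\le g(x+v)$. By (9), $x\in\Omega$, and therefore $g(x)=g(x+v)=0$. Lemma 1b) and c) produce a path from $x$ on which $g=g(\cdot+v)$ and $g$ rises by at least $1-\gamma$ per move. The path continues as long as it is in $\Omega$. Since $g$ is bounded, the path leaves $\Omega$, and equality at the exit state contradicts (10).

For a), Lemma 2a) allows $\eta=\eta_0$ for every $v\ge\mathbf 1$. Let $\rho_0$ be the corresponding right side of (8). For c), Lemma 2b) allows $\eta=\eta_m$ for every nonzero $v\ge0$, and (8) then defines $\rho_0(m)$.

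For b), let $\rho_0\le\rho<\rho'$, and use primes for quantities at $\rho'$. Let $\pi,\pi'$ be the respective optimal policies. Using each policy in the other problem gives
$$u\le u^{\pi'}\le\frac{V'-V}{\rho'-\rho}\le u^\pi\le\frac V\rho\le u+\frac B\rho,$$
where the last step is (7). Hence $g'-g\ge(\rho'-\rho)(Q-B/\rho)$. With $L$ as in a), this is positive when $0<\operatorname{dist}(x)\le L$. Lemma 1c) extends $g\le g'$ to $\Omega$. ∎

### D. Proof for Theorem 2

We use the following form of the **Choquet–Deny theorem** [9], [10]. Let $p_i$ have finite support that generates $\mathbb Z^d$ as a semigroup. Then every nonnegative function $h$ that is harmonic on all of $\mathbb Z^d$ has the form
$$h(y)=\int e^{-\vartheta\cdot y}\,\nu(d\vartheta)$$
for a unique finite measure $\nu$ on $\{\vartheta\in\mathbb R^d:\gamma\chi_i(\vartheta)=1\}$. By uniqueness, an inequality between two such functions implies the same inequality between their measures.

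**Part a).** By Lemma 2, we may take $a_2=B/c_0$.

Let $n=\lceil B(B+1)\rceil$ and $a_1=b^{(n+1)r}$, and suppose that $g(x)\ge0$. If $\operatorname{dist}(x)\le nr$, then $\rho u(x)\ge a_1$ by (4). Otherwise, $n$ applications of Lemma 1b) give a state $y\notin K$ with $|y-x|\le nr$ and $g(y)\ge B+1$. Then
$$1\le\rho Q(y)\le b^{-(n+1)r}\rho u(x),$$
so again $\rho u(x)\ge a_1$.

**Part c).** Each $\theta_j$ takes values in $[0,\log(1/b)]$. For $y$ in the cube, apply Lemma 3 with $w=u$, $k=2$ and $n=\ell$. Dividing by the square root, which is at least $b$, gives
$$e^{(\theta_j(y+e_j)-\theta_j(y))/2}\le1+\frac2{\ell b^2}.$$
So each increment of $\theta_j$ in direction $e_j$ is at most $4/(\ell b^2)$. Along a row of the cube in that direction, the increments sum to at least $-\log(1/b)$. Their absolute values therefore sum to at most $\log(1/b)+8/b^2\le9/b^2$. The mean of $\sigma$ over the cube is thus at most $9d/(b^2\ell)$, and Markov's inequality finishes the proof.

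**Part b).** *Step 1: passage to a limit.* Suppose that the claim fails for some $\varepsilon$. Then one of the two implications fails along a sequence $(K_n,\rho_n,x_n)$ with $\rho_n\to\infty$ and $\sigma(x_n)\to0$. Write $u_n,g_n$ for the corresponding functions, and put $A_n=\rho_nu_n(x_n)$.

By (4) and (6), the vectors $\theta(x_n)$ lie in a compact subset of $[0,\infty)^d\setminus\{0\}$. On this set $\Lambda$ is bounded above and away from zero. The hypothesis of the failed implication then bounds $A_n$ on one side, and part a) bounds it on the other. We may assume that $A_n\to A\in(0,\infty)$ and $\theta(x_n)\to\theta\ne0$.

Since $u_n(x_n)\to0$, (4) shows that the distance from $x_n$ to $K_n$ tends to infinity. By (4) and Lemma 2, a further subsequence has pointwise limits
$$\frac{u_n(x_n+y)}{u_n(x_n)}\to h(y),\qquad g_n(x_n+y)\to G(y).$$
The function $h$ is harmonic on $\mathbb Z^d$, $G$ satisfies (3) on $\mathbb Z^d$, and $|G-A\Delta h|\le B$.

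The representing measure of $h$ is a probability measure. Since $\sigma(x_n)\to0$, we have $h(2e_j)=h(e_j)^2$, so each $e^{-\vartheta_j}$ has variance zero. Thus $h(y)=e^{-\theta\cdot y}$ and $\gamma\chi_i(\theta)=1$. We will reach a contradiction by proving
$$G(0)\ge0\Longrightarrow A\Lambda(\theta)\ge1,\qquad G(0)\le0\Longrightarrow A\Lambda(\theta)\le1.\tag{11}$$

*Step 2: reduction to one variable.* Put $E(z)=A\gamma(\chi_o(\theta)-\chi_i(\theta))e^{-z}$, so that $|G(y)-E(\theta\cdot y)|\le B$. If $\theta\cdot v\ge0$, then $G(\cdot+v)-G\le2B$. Lemma 1c) with $\Omega=\mathbb Z^d$ then gives $G(\cdot+v)\le G$.

Hence $G(y)=F(\theta\cdot y)$ for a nonincreasing function $F$ on the countable group $\Gamma=\theta\cdot\mathbb Z^d$. The functions $F^-$ and $F^+-E$ are bounded. The set $\{F<0\}$ is bounded below, because $F\ge E-B$. The set $\{F>0\}$ is bounded above, because part a) gives $F(z)\le0$ when $Ae^{-z}<a_1$.

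*Step 3: factorization.* We work in the convolution algebra $\ell^1(\Gamma)$, acting on functions by $\mu f(z)=\sum_s\mu(s)f(z+s)$. Let $\Pi_a$ be the law of $\theta\cdot\xi_a$, and put
$$N_a^{\uparrow}=\sum_{n\ge1}\frac{\gamma^n}n\operatorname{law}\big(\max\{\theta\cdot S_n^a,0\}\big).$$
Define $N_a^{\downarrow}$ in the same way with $\min$ in place of $\max$.

The laws of $\max\{Z,0\}$ and $\min\{Z,0\}$ add up to the law of $Z$ plus a unit mass at zero. The logarithmic series therefore gives
$$1-\gamma\Pi_a=B\exp(-N_a^{\uparrow}-N_a^{\downarrow}).$$
Let $U=\exp(N_o^{\uparrow}-N_i^{\uparrow})$ and $W=\exp(N_i^{\downarrow}-N_o^{\downarrow})$. These signed measures are supported on $[0,\infty)$ and $(-\infty,0]$, respectively. Each has total mass one and a positive atom at zero. They satisfy
$$U(1-\gamma\Pi_o)=W(1-\gamma\Pi_i).$$

Since $(1-\gamma\Pi_i)E=0$, equation (3) can be written as
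$$(1-\gamma\Pi_i)(F^+-E)=(1-\gamma\Pi_o)(F^--1).$$
Apply $U$ and cancel $1-\gamma\Pi_i$, which is invertible on bounded functions. This gives $U(F^+-E)=WF^--1$. The Laplace transform is multiplicative on finite signed measures on $[0,\infty)$, so $UE(z)=A\Lambda(\theta)e^{-z}$. Hence
$$UF^+(z)-WF^-(z)=A\Lambda(\theta)e^{-z}-1\qquad(z\in\Gamma).\tag{12}$$

*Step 4: the sign at zero.* Suppose that $F(0)\ge0$. Choose points $z_k$ of the set $\{0\}\cup\{z>0:F(z)>0\}$ that converge to its supremum $z^*<\infty$. Since $F(z_k)\ge0$ and $F$ is nonincreasing, $WF^-(z_k)=0$. Moreover,
$$UF^+(z_k)\ge-F(0)\sum_{0<s\le z^*-z_k}|U(s)|,$$
and the right side tends to zero. Since $z_k\ge0$, (12) gives $A\Lambda(\theta)\ge1$.

Suppose instead that $F(0)\le0$. Choose points $z_k$ of $\{0\}\cup\{z<0:F(z)<0\}$ that converge to its infimum. Then $UF^+(z_k)=0$, and the same estimate gives $\liminf WF^-(z_k)\ge0$. Since $z_k\le0$, (12) gives $A\Lambda(\theta)\le1$. This proves (11). ∎

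### E. Proof for Theorem 3

*Step 1: the geometry of $K$.* For each $j$, choose a state $z^{(j)}\notin K$ whose $j$th coordinate is as small as possible. Let $M$ be the largest of all coordinates of these $d$ states. Put
$$H_j=\{y:y_j<z^{(j)}_j\}\subseteq K,\qquad H_{jl}=\{y:y_j<M,\ y_l<M\}\quad(j\ne l).$$
A state outside all these sets dominates some $z^{(j)}$, so it lies outside $K$. Write $u_j,u_{jl}$ for the risk scores of these sets. Using (4) for the last inequality, we have
$$\max_ju_j\le u\le\sum_ju_j+\sum_{j<l}u_{jl},\qquad u_{jl}\le b^{-M}\min\{u_j,u_l\}.\tag{13}$$

The function $u_j$ depends only on the $j$th coordinate. The equation $\gamma\chi_i(\kappa e_j)=1$ has one negative root and one positive root $\kappa_j$. Any subsequential limit of $u_j(t+\cdot)/u_j(t)$ as $t\to\infty$ is harmonic and nonincreasing. The Choquet–Deny theorem in dimension one excludes the negative root, so
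$$u_j(t+1)/u_j(t)\to e^{-\kappa_j}.\tag{14}$$

*Step 2: limits at a violation.* The set $\mathcal B$ is a countable union of closed sets. Suppose that its measure in $[s_n,s_n+1]$ stays above a positive constant along some sequence $s_n\to\infty$. By Fatou's lemma, uncountably many $\tau\in[0,1]$ satisfy $s_n+\tau\in\mathcal B$ infinitely often, and this remains true for any subsequence of $(s_n)$.

Choose integers $t_{n,j}\to\infty$ with $e^{s_n}u_j(t_{n,j})\in[1,1/b]$. Pass to a subsequence along which these numbers converge, say to $\beta_j$.

Now fix one of the uncountably many $\tau$ for this subsequence, and put $\rho_n=e^{s_n+\tau}$. A failure of coordinatewise monotonicity gives a failure across a single unit step. So, along a further subsequence, there are a fixed $j_0$ and states $x_n\notin K$ with
$$g_n(x_n)\le0\le g_n(x_n+e_{j_0}).$$
Theorem 2a) gives $\rho_nu(x_n)\le a_2$, so $\operatorname{dist}(x_n)\to\infty$. By (13) and (14), each sequence $x_{n,j}-t_{n,j}$ is bounded below. We may assume that it is constant or tends to $+\infty$. Hence
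$$\rho_nu_j(x_n+y)\to e^\tau\alpha_je^{-\kappa_jy_j},\qquad\alpha_j\in\{0\}\cup\{\beta_je^{\kappa_jt}:t\in\mathbb Z\}.$$

By (13), any subsequential limit of $\rho_nu_{jl}(x_n+\cdot)$ is a nonnegative harmonic function dominated by multiples of two distinct harmonic exponentials. Its representing measure is therefore zero.

Any subsequential limit of $\rho_nu(x_n+\cdot)$ has a representing measure with mass at least $e^\tau\alpha_j$ at $\kappa_je_j$, for each $j$. Together with the upper bound in (13), this identifies the limit as $e^\tau h_\alpha$, where
$$h_\alpha(y)=\sum_j\alpha_je^{-\kappa_jy_j}.$$

A subsequential limit $G_\tau$ of $g_n(x_n+\cdot)$ solves (3) on $\mathbb Z^d$ and satisfies
$$|G_\tau-e^\tau\Delta h_\alpha|\le B.\tag{15}$$
The function $\Delta h_\alpha$ is nonnegative and nonincreasing. So Lemma 1c) gives $G_\tau(e_{j_0})\le G_\tau(0)$. Since also $G_\tau(0)\le0\le G_\tau(e_{j_0})$, we get $G_\tau(0)=0$.

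*Step 3: counting.* There are only countably many possible vectors $\alpha$, so two values $\tau<\tau'$ share the same one. By (15) and Lemma 1c), $G_\tau\le G_{\tau'}$. Both functions vanish at zero. Lemma 1b) and c) then give states $y_k$ with $G_\tau(y_k)=G_{\tau'}(y_k)\to\infty$.

By (15), $\Delta h_\alpha(y_k)\to\infty$. But (15) also gives $(e^{\tau'}-e^\tau)\Delta h_\alpha(y_k)\le2B$, a contradiction. ∎

### F. Proof for Theorem 4

**Part a).** Take $\gamma=0.99$, $\lambda_{o,j}=\varepsilon$, $\lambda_{i,j}=2\varepsilon$ and $\mu_{a,j}=\frac12-\lambda_{a,j}$. Take $C_o=0$, $C_c=1$ and $C_i=0.031\gamma\varepsilon$. If $J$ is the unnormalized optimal cost, then $g(x)$ has the sign of $D(x)-0.031$, where
$$D(x)=\sum_{j=1}^2\big[J(x-e_j)-J(x+e_j)\big].$$
The Bellman operator is a contraction. So, as $\varepsilon\to0$, $J$ converges uniformly to the function $J_0$ that equals $1$ on $K_0$ and elsewhere satisfies
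$$J_0(x)=0.495\,[J_0(x-e_1)+J_0(x-e_2)].$$
This function is symmetric, and the recursion gives

| $x$ | $(1,1)$ | $(2,1)$ | $(3,1)$ | $(2,2)$ | $(3,2)$ |
|---|---|---|---|---|---|
| $J_0(x)$ | $0.99$ | $0.98505$ | $0.98259975$ | $0.9751995$ | $0.96911062875$ |

Hence $D(1,1)\to0.0299$ and $D(2,2)\to0.03187\ldots$ For small $\varepsilon$ we therefore have $g(1,1)<0<g(2,2)$.

**Part b).** Take $\gamma=0.9$ and

| Tier $a$ | $\lambda_{a,1}$ | $\mu_{a,1}$ | $\lambda_{a,2}$ | $\mu_{a,2}$ |
|---|---|---|---|---|
| $o$ | $0.01$ | $0.49$ | $0.199$ | $0.301$ |
| $i$ | $0.05$ | $0.45$ | $0.2$ | $0.3$ |

Write states as $(x,y)$. Let $\bar V(x)$ and $\bar g(x)$ be the value and advantage for the critical set $\{x\le0\}$.

For large $n$, Theorem 2a) shows that there is a largest ratio $\rho_n$ at which $\bar g(n)=0$, that $\bar g(n)>0$ for $\rho>\rho_n$, and that $\rho_n\to\infty$. Fix a large $n$ and set $\rho=\rho_n$. By Theorem 1a), $\bar g(x)>0$ for $1\le x<n$ and $\bar g(x)<0$ for $x>n$.

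Let $w=V-\bar V$. It vanishes for $x\le0$, and lies in $(0,\rho+B]$ for $x\ge1$, $y\le0$. Off $K_0$, equation (1) gives
$$\gamma\min_aP_aw\le w\le\gamma\max_aP_aw.$$
Hence $0<w(x,y)\le(\rho+B)\gamma^y$ for $x,y\ge1$, and the ratios of $w$ at adjacent noncritical states are bounded. In particular, $g(x,y)\to\bar g(x)$ as $y\to\infty$. This convergence holds at every ratio $\rho\ge1$.

Suppose that $g(n,y)\ge0$ for all $y\ge1$. Then, for each $x\ge1$ and all sufficiently large $y$, the two problems share an optimal action at $(x,y)$, and
$$w=\gamma P_iw\ \ (x\le n),\qquad w=\gamma P_ow\ \ (x>n),\qquad\Delta w(n,y)\ge0.\tag{16}$$

Let $\mathcal W$ be the set of nonnegative functions on $\{x\ge0\}\times\mathbb Z$ that vanish at $x=0$, equal $1$ at $(n,0)$, and satisfy (16) for all $x\ge1$ and all $y$. It contains a subsequential limit of $w(\cdot,y+\cdot)/w(n,y)$ as $y\to\infty$. The equations in (16) make its members positive for $x\ge1$ and bound their adjacent ratios there. So $\mathcal W$ is a nonempty compact convex set in the product topology.

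The map $f\mapsto f(\cdot,\cdot+1)/f(n,1)$ sends $\mathcal W$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point. This has the form $\psi(x)z^y$, with $z>0$, $\psi(0)=0$ and $\psi(x)>0$ for $x\ge1$.

Put $t_x=\psi(x+1)/\psi(x)$, with $1/t_0=0$, and $E_a=1/\gamma-\lambda_{a,2}z-\mu_{a,2}/z$. Then (16) becomes
$$0.05\,t_x+\frac{0.45}{t_{x-1}}=E_i\ \ (1\le x\le n),\qquad0.01\,t_x+\frac{0.49}{t_{x-1}}=E_o\ \ (x>n),$$
$$0.04\,(t_n-1/t_{n-1})\le0.001\,(1/z-z).\tag{17}$$
Since $E_i>0$, we have $1/4<z<6$. So the right side of (17) is below $0.004$, and $E_o<E_i+0.006$. There are two cases.

- If $E_i\ge0.3$, induction gives $t_x\ge3$ for all $1\le x\le n$.
- If $E_i<0.3$, the equations at $n$ and $n+1$ give $t_{n-1}>1.5$ and $t_n>0.49/0.306>1.5$.

In both cases the left side of (17) exceeds $0.03$, a contradiction.

Therefore $g(n,y)<0$ for some $y\ge1$ at $\rho=\rho_n$. For $\rho$ slightly above $\rho_n$ this inequality persists, while $\bar g(n)>0$. Then $g(n,y')>0$ for all large $y'$, as required. ∎
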